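\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Arg}{\mathit{Arg}}
\newcommand{\at}{\rightharpoonup}
\newcommand{\pG}{\mathbf{G}}
\newcommand{\pH}{\mathbf{H}}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\Ex}{\mathbb{E}}

\title{Preservation of Argument Acceptability beyond Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several agents merge their abstract argumentation frameworks, an argument that all of them
accept ought to remain acceptable. Chen and Endriss showed that, given at least four arguments, a
unanimous, grounded, neutral, and independent aggregation rule can guarantee this only by being a
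dictatorship. We keep unanimity and groundedness, but allow the decision on each attack to depend on
up to $k$ other attacks. With $m\geq k+8$ arguments, every such rule that preserves acceptability
selects an agent on the basis of one fixed set of at most $k$ attacks, and copies that agent on every
attack whose converse nobody supports. This fails for $m=k+1$. For neutral rules, $m\geq k+4$ suffices
and all attacks are copied; the original theorem is the case $k=0$. Finally, an anonymous, unanimous,
and grounded rule for two or more agents can preserve acceptability only if one of its decisions
depends on all but $O(m\log m)$ of the $m(m-1)$ possible attacks.
\end{abstract}

\section{Introduction}

In Dung's theory of abstract argumentation~\cite{Dung}, a position in a debate is a directed graph of
attacks between arguments, and a semantics determines which arguments the holder of that position can
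accept. The members of a group may hold different graphs and yet all accept a certain argument, each
for reasons of her own. A procedure for merging their graphs should not overturn such an agreement.

Chen and Endriss~\cite[Theorem~1]{CE17} proved that this is hard to achieve. If there are at least four
arguments, then the only unanimous, grounded, neutral, and independent rules that preserve argument
acceptability under the grounded, stable, preferred, or complete semantics are the dictatorships. The
journal version of their paper~\cite{CE19} covers further notions of acceptability and does without
neutrality, but it retains \emph{independence}: the collective decision on an attack may use only the
opinions on that very attack. This is a severe restriction, because the significance of an attack
depends on the attacks around it. Relaxing it is the natural way to look for better
rules~\cite{Chen21,CE17}.

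We ask how far independence must be relaxed. Call a rule \emph{$k$-dependent} if its decision on each
attack depends on at most $k$ other attacks, which may be different ones for different decisions.
Independence is the case $k=0$. For unanimous and grounded rules that preserve acceptability, with $m$
arguments and any number $n\geq 2$ of agents, we prove the following.
\begin{itemize}
\item If $k\leq m-8$, the rule uses one fixed set of at most $k$ attacks to select an agent, and it
copies her on every attack whose converse has no supporter (Theorem~\ref{thm:main}). This is false for
$k=m-1$ (Proposition~\ref{prop:tight}), so the bound is optimal up to an additive constant.
\item If the rule is neutral and $k\leq m-4$, it copies the selected agent on all attacks
(Theorem~\ref{thm:neutral}). For $k=0$ this is the theorem of Chen and Endriss.
\item If the rule is anonymous, then $k\geq m^2-O(m\log m)$ (Theorem~\ref{thm:anon}). Thus, for large
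$m$, treating the agents equally requires a decision that depends on almost the entire debate.
\end{itemize}
The three theorems hold for both credulous and sceptical acceptability under all four semantics. Their
proofs share one idea. Acceptability can be used to tie the decision on an attack $f$ to the decision on
an attack $g$ that $f$ ignores. Whatever influences $f$ must then influence $g$ as well, and this forces
the different decisions to rely on the same information.

Section~\ref{sec:aa} recalls the notions we need from argumentation theory, and
Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} contains the results.
Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions. The longer
proofs are in the appendix.

\section{Abstract Argumentation}\label{sec:aa}

Let $\Arg$ be a finite set of $m\geq2$ \emph{arguments}. An \emph{attack} $e=(A\at B)$ is an ordered
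pair of distinct arguments, with \emph{source} $A$, \emph{target} $B$, and \emph{converse}
$e^{-1}=(B\at A)$. For a set $D$ of attacks, let $D^{-1}=\{e^{-1}\mid e\in D\}$ and
$D^{\pm}=D\cup D^{-1}$. An \emph{argumentation framework} $\langle\Arg,G\rangle$ is given by a set $G$
of attacks, its \emph{attack-relation}.

A set $\Delta$ of arguments \emph{attacks} $A$ if one of its members does. It \emph{defends} $A$ if it
attacks all attackers of $A$. Write $\Gamma(\Delta)$ for the set of arguments that $\Delta$ defends. The
set $\Delta$ is \emph{conflict-free} if it attacks none of its members.

\begin{definition}
A conflict-free set $\Delta$ is \textbf{admissible} if $\Delta\subseteq\Gamma(\Delta)$, a
\textbf{complete extension} if $\Delta=\Gamma(\Delta)$, and a \textbf{stable extension} if it attacks all
arguments outside $\Delta$. The \textbf{preferred extensions} are the maximal admissible sets. The
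\textbf{grounded extension} is the union of the increasing sequence
$\emptyset,\Gamma(\emptyset),\Gamma^2(\emptyset),\ldots$
\end{definition}

We use the following facts, due to Dung~\cite{Dung}. Stable extensions are preferred, preferred
extensions are complete, and the grounded extension is the least complete extension. An acyclic
framework has exactly one complete extension, and it is stable. We call its members \emph{in} and the
other arguments \emph{out}. So an argument is in exactly when all of its attackers are out.

A \emph{notion of acceptability} $P$ assigns a set of acceptable arguments to every attack-relation.
\emph{Grounded acceptability} is membership in the grounded extension. The three \emph{credulous}
notions are membership in some stable, in some preferred, and in some complete extension. These four
are the notions studied in~\cite{CE17}, and we call them \emph{classical}. Most of our results apply to
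a larger class.

\begin{definition}
A notion of acceptability is \textbf{regular} if, in every framework that has a stable extension, all
members of the grounded extension are acceptable and every acceptable argument belongs to some complete
extension.
\end{definition}

The classical notions are regular. So are the \emph{sceptical} notions, which ask for membership in all
stable, all preferred, or all complete extensions.

\section{The Model}\label{sec:model}

We work in the model of Chen and Endriss~\cite{CE17}. Let $N=\{1,\ldots,n\}$ be a set of $n\geq2$
\emph{agents}. A \emph{profile} $\pG=(G_1,\ldots,G_n)$ lists one attack-relation on $\Arg$ per agent.
The \emph{supporters} of an attack $e$ are the agents $i$ with $e\in G_i$. Two profiles \emph{agree on}
a set $D$ of attacks if each member of $D$ has the same supporters in both.

\subsection{Aggregation Rules}

An \emph{aggregation rule} $F$ maps every profile $\pG$ to an attack-relation $F(\pG)$. Its
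\emph{decision on} $e$ is whether or not $e\in F(\pG)$.

\begin{definition}
A \textbf{selector} with \textbf{key} $K$, where $K$ is a set of attacks, is a map $d$ from profiles to
agents that takes the same value on any two profiles that agree on $K$. The rule
$\pG\mapsto G_{d(\pG)}$ is a \textbf{contingent dictatorship} with key $K$.
\end{definition}

A \emph{dictatorship} is a contingent dictatorship with an empty key.

\subsection{Axioms}

A rule $F$ is \emph{unanimous} if always $\bigcap_iG_i\subseteq F(\pG)$, and \emph{grounded} if always
$F(\pG)\subseteq\bigcup_iG_i$. (The latter is unrelated to the grounded extension.) It is
\emph{anonymous} if permuting the agents never changes the outcome. It is \emph{neutral} if, within each
profile, attacks with the same supporters receive the same decision. Our replacement for independence
counts the attacks that a decision depends on.

\begin{definition}
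An attack $x\neq e$ is \textbf{relevant} to $e$ under $F$ if there are two profiles that differ only in
the supporters of $x$ and that lead to different decisions on $e$. Let $R(e)$ be the set of attacks
relevant to $e$. The rule $F$ is \textbf{$k$-dependent} if $|R(e)|\leq k$ for every attack $e$.
\end{definition}

By changing the supporters of one attack at a time, we see that profiles that agree on $R(e)\cup\{e\}$
lead to the same decision on $e$. Hence the $0$-dependent rules are exactly the \emph{independent} ones.

\subsection{Preservation of Acceptability}

\begin{definition}
A rule $F$ \textbf{preserves} a notion of acceptability $P$ if, for every profile $\pG$, every argument
that is acceptable in all of $G_1,\ldots,G_n$ is acceptable in $F(\pG)$.
\end{definition}

Once we give up independence, dictatorships are no longer the only solutions.

\begin{example}\label{ex:one}
Fix an attack $x$. Copy agent~1 if she supports $x$, and copy agent~2 otherwise. This contingent
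dictatorship preserves every notion of acceptability. Two rules of another kind are
\[
\pG\mapsto G_1\cup(G_1^{-1}\cap G_2)\qquad\text{and}\qquad
\pG\mapsto G_1\setminus(G_1^{-1}\setminus G_2).
\]
In the first, agent~2 may add counterattacks to the attacks of agent~1. In the second, agent~2 may veto
attacks that are mutual according to agent~1. By Proposition~\ref{prop:slack} below, the first preserves
the credulous notions and the second preserves grounded acceptability. All three rules are unanimous,
grounded, and $1$-dependent.\hfill$\vartriangle$
\end{example}

To account for rules of the second kind, we associate a lower and an upper bound with every
attack-relation $G$:
\[
\begin{array}{l|cc}
\text{notion } P & \underline{G} & \overline{G}\\ \hline
\text{grounded acceptability} & G\setminus G^{-1} & G\\
\text{the three credulous notions} & G & G\cup G^{-1}\\
\text{any other regular notion} & G\setminus G^{-1} & G\cup G^{-1}
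\end{array}
\]

\begin{definition}
In profile $\pG$, the rule $F$ \textbf{follows} agent $i$ on attack $e$ if $e\in\underline{G_i}$ implies
$e\in F(\pG)$, and $e\in F(\pG)$ implies $e\in\overline{G_i}$.
\end{definition}

If $e^{-1}\notin G_i$, this just says that $F(\pG)$ and $G_i$ coincide on $e$.

\section{Preservation Results}\label{sec:results}

We first describe the rules for which $k$ is somewhat smaller than $m$, without and then with
neutrality. We next show that the bounds on $k$ cannot be raised by much. Finally, we turn to anonymous
rules.

\subsection{Rules of Bounded Dependence}

Our main theorem shows that the devices of Example~\ref{ex:one} remain essentially the only ones until
$k$ is close to $m$.

\begin{theorem}\label{thm:main}
Let $P$ be a regular notion of acceptability and let $m\geq k+8$. For every unanimous, grounded, and
$k$-dependent rule $F$ that preserves $P$, there is a selector $d$ with a key $K$ of at most $k$ attacks
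such that the following hold.
\begin{enumerate}
\item[(a)] For every profile $\pG$ and every attack $e$ whose converse has no supporter, $e\in F(\pG)$
if and only if $e\in G_{d(\pG)}$.
\item[(b)] In every profile $\pG$, the rule $F$ follows $d(\pG)$ on all attacks outside $K^\pm$. If also
$m\geq2k+3$, it follows $d(\pG)$ on all attacks.
\item[(c)] Every attack in $K$ is relevant to every attack outside $K^\pm$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Note that the hypothesis allows each of the $m(m-1)$ decisions to consult
its own $k$ attacks, whereas the conclusion provides a single key for all of them.

For the classical notions, the interval between $\underline G$ and $\overline G$ cannot be narrowed.

\begin{proposition}\label{prop:slack}
Let $P$ be classical and let $\underline G\subseteq G'\subseteq\overline G$. Then every argument that is
acceptable in $G$ is acceptable in $G'$.
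\end{proposition}

\begin{proof}
First let $P$ be credulous. The conflict-free sets of $G$ and $G'$ are the same, all attacks of $G$ are
still present, and the target of any new attack attacks its source. So admissible sets stay admissible
and stable extensions stay stable. This suffices, since an argument belongs to some preferred extension,
or to some complete one, exactly when it belongs to some admissible set.

Now let $P$ be grounded acceptability. Let $\Delta_t=\Gamma^t(\emptyset)$, computed in $G$, and let
$\Delta'$ be the grounded extension of $G'$. We show $\Delta_t\subseteq\Delta'$ by induction on $t$, the
case $t=0$ being trivial. Let $A\in\Delta_{t+1}$, and let $B$ attack $A$ in $G'$ and hence in $G$. Take
the least $s\leq t$ such that some $C\in\Delta_s$ attacks $B$ in $G$. If $B$ attacked $C$ in $G$, then
$\Delta_{s-1}$ would attack $B$, contrary to the choice of $s$. So
$(C\at B)\in G\setminus G^{-1}\subseteq G'$, and $C\in\Delta'$ by the induction hypothesis. Thus
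$\Delta'$ defends $A$ in $G'$, which gives $A\in\Delta'$.
\end{proof}

This yields two exact characterisations.

\begin{corollary}\label{cor:char}
Let $P$ be classical, let $m\geq k+8$, and let $F$ be unanimous, grounded, and $k$-dependent.
\begin{enumerate}
\item[(i)] Suppose that $m\geq2k+3$. Then $F$ preserves $P$ if and only if there is a selector $d$ with
a key of at most $k$ attacks such that
$\underline{G_{d(\pG)}}\subseteq F(\pG)\subseteq\overline{G_{d(\pG)}}$ for all profiles $\pG$.
\item[(ii)] Suppose that no attack is relevant to more than half of all attacks. Then $F$ preserves $P$
if and only if there is an agent $i$ such that $\underline{G_i}\subseteq F(\pG)\subseteq\overline{G_i}$
for all profiles $\pG$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both conditions are sufficient by Proposition~\ref{prop:slack}. Necessity in (i) is
Theorem~\ref{thm:main}(b). For (ii), we have $m(m-1)>4k$, so more than half of all attacks lie outside
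$K^\pm$. Theorem~\ref{thm:main}(c) therefore forces $K=\emptyset$. Then $d$ is constant, and
Theorem~\ref{thm:main}(b) covers all attacks.
\end{proof}

\subsection{Neutral Rules}

If we keep all the axioms of Chen and Endriss except independence, mutual attacks need no special
treatment and fewer arguments suffice.

\begin{theorem}\label{thm:neutral}
Let $P$ be a regular notion of acceptability and let $m\geq k+4$. The unanimous, grounded, neutral, and
$k$-dependent rules that preserve $P$ are exactly the contingent dictatorships with a key of at most $k$
attacks.
\end{theorem}

This is also proved in the appendix. For $k=0$ we recover Theorem~1 of~\cite{CE17}, including its bound
$m\geq4$. The version of that theorem without neutrality follows from Lemma~\ref{lem:dictator} in the
appendix by taking $K=\emptyset$.

\subsection{Tightness of the Bounds}

With access to $m-1$ other attacks, a rule can detect that an argument attacks nothing. This is enough
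to let it move far away from every agent.

\begin{proposition}\label{prop:tight}
For every $m\geq3$ there is a unanimous, grounded, and $(m-1)$-dependent rule $F$ with the following
properties. It preserves all four classical notions, and no attack is relevant to more than $m-1$
attacks. In some profile in which no attack and its converse both have a supporter, the outcome differs
from every agent's relation on at least $\lfloor m/3\rfloor^2$ attacks.
\end{proposition}

\begin{proof}
Call an argument a \emph{sink} if it attacks nothing in $G_1$. Obtain $F(\pG)$ from $G_1$ by deleting
those attacks on sinks that are not supported by all agents. This rule is unanimous and grounded. Only
attacks with source $C$ can be relevant to an attack with target $C$, which gives both bounds on
relevance.

An attack on a sink plays no part in defending any argument. So every set defends in $F(\pG)$ all that
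it defends in $G_1$. Hence the grounded extension can only grow, and admissible sets stay admissible. A
stable extension of $G_1$ becomes one of $F(\pG)$ when we add the sinks it no longer attacks. Thus every
argument accepted by agent~1 remains acceptable.

Finally, take disjoint sets $L_1,L_2,L_3$ of $\lfloor m/3\rfloor$ arguments each. Let
$G_1=(L_1\times L_2)\cup(L_2\times L_3)$ and let all other relations be empty. The outcome is
$L_1\times L_2$.
\end{proof}

So Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:char}(ii) fail for $m=k+1$. For grounded
acceptability, Theorem~\ref{thm:neutral} fails there too. Fix an argument $U$, return $\bigcap_iG_i$ if
all agents have $U$ attack all other arguments, and return $G_1$ otherwise. This rule is unanimous,
grounded, neutral, and $(m-1)$-dependent. In the first case, an agent's grounded extension is $\{U\}$ if
$U$ is unattacked and is empty otherwise, so acceptability is preserved. Yet for $m\geq3$ the
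intersection need not be the relation of any agent.

\subsection{Anonymous Rules}

The rules just constructed still favour agent~1. There are anonymous, unanimous, and grounded rules that
preserve acceptability: fix a linear order on attack-relations and return the least one reported. We now
show that, for large $m$, all such rules have a decision that depends on almost every attack.

\begin{theorem}\label{thm:anon}
Let $F$ be a unanimous and grounded rule that preserves a regular notion of acceptability. Suppose that,
for every attack $e$, at least $100\,m\ln m$ other attacks are not relevant to $e$. Then there are an
agent $i$, an attack-relation $H$, and three attacks $f,g,h\notin H$ such that $F(\pG)=G_i$ whenever
$H\subseteq G_j\subseteq H\cup\{f,g,h\}$ for all $j\in N$. In particular, $F$ is not anonymous.
\end{theorem}

Thus the least $k$ for which some anonymous, unanimous, grounded, and $k$-dependent rule preserves a
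given regular notion is $m^2-O(m\log m)$, whatever the number of agents. The result is of asymptotic
interest: with our constant, the hypothesis can hold only for $m>600$. We need the following lemma,
which is proved in the appendix.

\begin{lemma}\label{lem:random}
For every attack $f$, let $I(f)$ be a set of at least $100\,m\ln m$ attacks. Then there is a set $M$ of
at most $m/9$ attacks such that $|M\cap I(f)|\geq2$ for every attack $f$, the members of $M$ have
distinct targets, and no target of a member of $M$ is the source of a member of $M$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:anon}]
Apply Lemma~\ref{lem:random}, taking for $I(f)$ the attacks outside $R(f)\cup\{f\}$. For each $f\in M$,
fix distinct $g_f,h_f\in M\cap I(f)$ and put $E_f=\{f,g_f,h_f\}$.

We build $H$ with seven fresh arguments per member of $M$, which is possible as $9|M|\leq m$. For
$e\in M$, let $B_e$ be the target of $e$, and let $B_e$ attack a fresh argument $C_e$. For $f\in M$ and
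each of the five sets $J\subseteq E_f$ with $|J|\neq1$, take a fresh argument $Z_{f,J}$. It is attacked
by $B_e$ for $e\in J$ and by $C_e$ for $e\in E_f\setminus J$. These five arguments attack one more fresh
argument $A_f$.

For every $M'\subseteq M$, the relation $H\cup M'$ is acyclic, and the sources of the members of $M$ are
unattacked. So $B_e$ is out exactly when $e\in M'$, and $C_e$ is out exactly when $e\notin M'$. It
follows that $Z_{f,J}$ is in exactly when $M'\cap E_f=J$, and that $A_f$ is in exactly when
$|M'\cap E_f|=1$.

From now on we consider only profiles with $H\subseteq G_j\subseteq H\cup M$ for all $j$. By unanimity
and groundedness, the outcome lies between the same bounds. Preservation gives, for every $f\in M$:
\begin{equation}\label{eq:one}
\text{if every agent supports exactly one member of $E_f$, then } |F(\pG)\cap E_f|=1.
\end{equation}
For $e\in M$, let $R_M(e)\subseteq R(e)$ consist of the attacks whose relevance to $e$ is witnessed by
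two such profiles.

We claim that $R_M(f)\subseteq R_M(g_f)$. Let $x\in R_M(f)$, so that $x\notin E_f$, and take two
witnessing profiles. In both, let $g_f$ be supported by exactly the agents who do not support $f$, and
let $h_f$ be supported by nobody. This leaves the decisions on $f$ unchanged. By~\eqref{eq:one} and
groundedness, $g_f$ is now accepted exactly when $f$ is rejected. The profiles still differ only on $x$,
so $x\in R_M(g_f)$. By symmetry, $R_M(f)\subseteq R_M(h_f)$.

Choose $f\in M$ with $|R_M(f)|$ largest, and put $g=g_f$ and $h=h_f$. Then $R_M(f)=R_M(g)=R_M(h)$, and
this set contains none of $f,g,h$. So, when the other members of $M$ have no supporters, the decisions on
$f,g,h$ are functions $w_f,w_g,w_h:2^N\to\{0,1\}$ of their respective supporters, with $1$ standing for
acceptance. They vanish at $\emptyset$. By~\eqref{eq:one},
\[
w_f(S_1)+w_g(S_2)+w_h(S_3)=1
\]
whenever $S_1,S_2,S_3$ are pairwise disjoint with union $N$. Hence
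$w_f(S)=1-w_g(N\setminus S)=w_h(S)$, and likewise $w_g=w_h$. Call the common function $w$. For disjoint
$S$ and $S'$, both $w(S)+w(S')$ and $w(S\cup S')$ equal $1-w(N\setminus(S\cup S'))$. So $w$ is additive.
As $w(N)=1$, there is an agent $i$ such that $w(S)=1$ exactly when $i\in S$.
\end{proof}

\section{Related Work}\label{sec:related}

The merging of argumentation frameworks goes back to Coste-Marquis et al.~\cite{Coste}, who use
distance-based rules. Tohm\'e et al.~\cite{Tohme} brought in social choice theory, and Dunne et
al.~\cite{Dunne} formulated requirements that refer to the semantics.

The closest results to ours are those of Chen and Endriss~\cite{CE17,CE19}, which build on the work of
Endriss and Grandi on graph aggregation~\cite{EG}. The model is theirs. Our Lemma~\ref{lem:dictator} is
a variant of their analysis of winning coalitions, which descends from Arrow~\cite{Arrow}, and it reuses
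the scenario of two alternative defenders from~\cite{CE17}. Chen~\cite{Chen21} proves related
impossibilities for support-relations. All of these dictatorship theorems assume independence, and we
claim no novelty for that case.

Weakening independence by specifying what is relevant to each decision is an established idea. Campbell
and Kelly~\cite{CK} study it for preferences and find that even a small relaxation admits many
non-dictatorial rules. Dietrich~\cite{Dietrich} develops it for judgment aggregation, and our axiom says
that his condition holds for some relevance relation with small relevant sets. His impossibility theorems
rest on conditions that link the relevance relation to the logical structure of the agenda. Our theorems
concern one family of constraints, but they assume only a bound on the number of relevant issues.
Nehama~\cite{Nehama} considers a different relaxation, in which independence and consistency may fail
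with small probability.

Some of our tools are standard. Boolean formulas are routinely encoded by attack graphs in complexity
proofs (see, e.g.,~\cite{DT}), and Lemma~\ref{lem:plant} is a simple instance of splitting a
framework~\cite{Baumann}. Proposition~\ref{prop:slack} is elementary and may well be folklore.

\section{Conclusion}\label{sec:conclusion}

Among unanimous and grounded rules, the difficulty of preserving acceptability extends far beyond the
independent ones. A rule needs about $m$ relevant attacks for some decision before it can depart from a
contingent dictatorship on attacks whose converse has no supporter. It needs about $m^2$ before it can be
anonymous.

Several questions remain. First, Theorem~\ref{thm:main} holds for $m\geq k+8$ and fails for $m=k+1$, and
we have not determined the exact threshold. Second, we do not know how far the term $m\ln m$ in
Theorem~\ref{thm:anon} can be reduced. Third, for sceptical acceptability under the stable and preferred
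semantics, Theorem~\ref{thm:main} gives necessary conditions only. Finally, one could ask the same
questions about the preservation of whole extensions.

\appendix
\section*{Appendix: Remaining Proofs}

In Lemmas~\ref{lem:plant}--\ref{lem:follow}, $P$ is a regular notion of acceptability and $F$ is a
unanimous and grounded rule that preserves $P$.

\subsection*{Planting a Scenario}

We need to test $F$ on small scenarios while leaving the opinions on a given set $D$ of attacks
untouched. A \emph{component} of $D$ is a weakly connected component of the graph
$\langle\Arg,D\rangle$, where isolated arguments count as components. It is \emph{acyclic} if it contains
no directed cycle. It then has a \emph{root}, that is, an argument that is not the target of any attack
in $D$.

The set $D$ has at least $m-|D|$ acyclic components. Indeed, the empty set has $m$, and adding an attack
lowers the number by at most one, because two acyclic components joined by a single attack form an
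acyclic component.

A \emph{site} for $D$ is a pair $(W,U)$ with $U\in W\subseteq\Arg$ such that
\begin{itemize}
\item no attack in $D$ has both endpoints in $W$, and
\item $U$ is a root of an acyclic component $T$ of $D$ with $T\cap W=\{U\}$.
\end{itemize}
A \emph{scenario} on this site is a profile $\pH$ of attack-relations on $W$ in which no attack on $U$ is
supported. Put $O=\Arg\setminus(W\cup T)$. \emph{Planting} $\pH$ in a profile $\pG$ gives the profile
$\pG[\pH]$ in which agent $i$ reports
\[
(G_i\cap D)\;\cup\;H_i\;\cup\;(\{U\}\times O).
\]
The sets $D$, $W\times W$, and $\{U\}\times O$ are pairwise disjoint. So $\pG[\pH]$ agrees with $\pG$ on
$D$ and with $\pH$ inside $W$. The \emph{local outcome} is the restriction of $F(\pG[\pH])$ to $W$. It
lies between $\bigcap_iH_i$ and $\bigcup_iH_i$.

An argument is \emph{safe} in a framework if there is a stable extension and the argument belongs to all
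complete extensions. It is \emph{excluded} if there is a stable extension and the argument belongs to no
complete extension. If $P$ is credulous, we also call an argument safe when it belongs to some stable
extension. If $P$ is grounded acceptability, we also call an argument excluded when some complete
extension omits it. In a framework on $\Arg$, safe arguments are acceptable and excluded ones are not. In
an acyclic framework, safe means in and excluded means out.

\begin{lemma}\label{lem:plant}
An argument of $W$ that is safe in every $H_i$ is not excluded in the local outcome.
\end{lemma}

\begin{proof}
Let $E$ be one of the relations in $\pG[\pH]$, or the outcome $F(\pG[\pH])$. By construction, unanimity,
and groundedness,
\[
\{U\}\times O\;\subseteq\;E\;\subseteq\;D\cup\bigl(W\times(W\setminus\{U\})\bigr)\cup(\{U\}\times O).
\]
So $U$ is unattacked. Every complete extension of $E$ therefore contains $U$ and avoids $O$.

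Consider any $\Delta$ with $U\in\Delta\subseteq W\cup T$. It attacks all members of $O$ and defends none
of them. Members of $T$ are attacked only from $T$, and members of $W$ only from $W\cup O$. It follows
that $\Delta$ is complete in $E$ exactly when $\Delta\cap W$ and $\Delta\cap T$ are complete in the
restrictions of $E$ to $W$ and to $T$. The same holds for stability.

The restriction to $T$ is acyclic, so it has a single complete extension, which is stable. All complete
extensions of both restrictions contain $U$. Hence $\Delta\mapsto\Delta\cap W$ is a bijection between the
complete extensions of $E$ and those of its restriction to $W$, and it matches the stable ones with the
stable ones. An argument of $W$ is thus safe, or excluded, in $E$ exactly when it is so in the
restriction. The claim now follows from preservation.
\end{proof}

In the scenarios below, attacks that are not mentioned have no supporters.

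\subsection*{Proof of Theorem~\ref{thm:main}}

We first find the key, then the selector, and finally deal with mutual attacks.

Let $R^\circ(e)\subseteq R(e)$ consist of the attacks whose relevance to $e$ is witnessed by two profiles
in both of which $e^{-1}$ has no supporter. This set contains neither $e$ nor $e^{-1}$. Among profiles in
which $e^{-1}$ has no supporter, the decision on $e$ is determined by the supporters of the attacks in
$R^\circ(e)\cup\{e\}$.

\begin{lemma}\label{lem:key}
Let $F$ be $k$-dependent and let $m\geq k+8$. There is a set $K$ of at most $k$ attacks such that
$R^\circ(e)\subseteq K$ for all attacks $e$, with equality whenever $e\notin K^\pm$.
\end{lemma}

\begin{proof}
Every set $R^\circ(e)$ has at least eight acyclic components.

\medskip\noindent\emph{Claim.} Let $f$ be an attack, let $D=R^\circ(f)$, and let $g\notin D^\pm$. Suppose
that $\{f,g\}=\{U\at V,\;B\at C\}$, where $U$ and $V$ are roots of two different acyclic components of
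$D$, neither of which contains $B$ or $C$. Then $R^\circ(f)\subseteq R^\circ(g)$.

\medskip
To prove this, pick $X,Y,Z,A$ from four different acyclic components that contain none of $U,V,B,C$. Let
$W$ consist of these eight arguments. As $f,g\notin D^\pm$, the pair $(W,U)$ is a site for $D$. Consider
the attacks
\[
V\at X,\quad C\at X,\quad V\at Y,\quad X\at Y,\quad C\at Z,\quad X\at Z,\quad Y\at A,\quad Z\at A.
\]
Together with any subset of $\{f,g\}$ they form an acyclic relation, in which $U$ and $B$ are in. If $V$
and $C$ are both in, then $Y$ and $Z$ are out. If both are out, then $X$ is in, and again $Y$ and $Z$ are
out. If exactly one is in, then $X$ is out and one of $Y,Z$ is in. So $A$ is in exactly when both or
neither of $f,g$ are present.

Let $x\in D$, and let $\pG,\pG'$ witness that $x\in R^\circ(f)$. The attack $f$ has the same set $S$ of
supporters in both. Let $\pH$ be the scenario in which everybody supports the eight displayed attacks,
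and exactly the members of $S$ support $f$ and $g$. Then $A$ is in for every agent. By
Lemma~\ref{lem:plant}, $f$ and $g$ receive the same decision in $\pG[\pH]$, and also in $\pG'[\pH]$.

Planting keeps the supporters of all attacks in $D\cup\{f\}$ and leaves $f^{-1}$ unsupported, so it does
not change the decision on $f$. Hence $\pG[\pH]$ and $\pG'[\pH]$ lead to different decisions on $g$. They
differ only on $x\neq g$, and $g^{-1}$ has no supporter in either. So $x\in R^\circ(g)$, which proves the
claim.

\medskip
Let $K=R^\circ(f)$ be maximal under inclusion among the sets $R^\circ(\cdot)$, and let $e\notin K^\pm$.
The endpoints of $e$ and $f$ meet at most four components of $K$. Choose roots $U,V$ of two other acyclic
components and put $g=(U\at V)$. The claim gives $K\subseteq R^\circ(g)$, so $R^\circ(g)=K$ by
maximality. Applying the claim to $g$ and $e$ gives $K\subseteq R^\circ(e)$, so $R^\circ(e)=K$.

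If $K'$ is also maximal, the same reasoning applies to it. As $m(m-1)>4k$, some attack $e$ lies outside
$K^\pm\cup(K')^\pm$, and then $K=R^\circ(e)=K'$. So $K$ is the only maximal set, and it contains all the
others.
\end{proof}

\begin{lemma}\label{lem:dictator}
Let $K$ be a set of at most $m-4$ attacks such that $R^\circ(e)\subseteq K$ for all $e\notin K^\pm$.
There is a selector $d$ with key $K$ such that, in every profile $\pG$, the relations $F(\pG)$ and
$G_{d(\pG)}$ coincide on every attack $e\notin K^\pm$ whose converse has no supporter.
\end{lemma}

\begin{proof}
Fix the supporters of the attacks in $K$. We must find one agent who serves for all profiles with these
supporters. For $e\notin K^\pm$ there is a family $\Win_e\subseteq2^N$ such that, in these profiles and
provided that $e^{-1}$ has no supporter, $e$ is accepted exactly when its set of supporters is in
$\Win_e$. We have $N\in\Win_e$ by unanimity. We plant scenarios with $D=K$, which keeps us among these
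profiles. Let $Q$ consist of one root from each of four acyclic components of $K$. No attack inside $Q$
is in $K^\pm$.

\emph{Step 1: the attacks inside $Q$ share one family, which is closed under supersets.} Take distinct
$A,B,C\in Q$ and coalitions $S\subseteq S'$. On the site $(Q,A)$, let $S'$ support $A\at B$ and let $S$
support $B\at C$. Then $C$ is in for every agent, but it is out in the relation $\{B\at C\}$. By
Lemma~\ref{lem:plant},
\begin{equation}\label{eq:mono}
S\in\Win_{B\at C}\quad\text{implies}\quad S'\in\Win_{A\at B}.
\end{equation}
Taking $S=S'$ and rotating $A,B,C$, we get
$\Win_{B\at C}\subseteq\Win_{A\at B}\subseteq\Win_{C\at A}\subseteq\Win_{B\at C}$. So two attacks that
form a path through three distinct members of $Q$ have the same family. Using the fourth member of $Q$,
we see that two attacks with a common target have the same family, as do two attacks with a common
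source. These equalities connect all attacks inside $Q$. Call the common family $\Win$.
By~\eqref{eq:mono}, it is closed under supersets.

\emph{Step 2: $\Win$ contains a singleton.} Write $Q=\{A,B,C,X\}$ and take any coalitions $S,S'$. On the
site $(Q,A)$, let $S$ support $A\at C$, let $S'$ support $B\at C$, and let $S\cup S'$ support $C\at X$.
Then $X$ is in for every agent, but it is out in $\{C\at X\}$. So $S\cup S'\in\Win$ implies $S\in\Win$ or
$S'\in\Win$. As $N\in\Win$ is finite, $\{i\}\in\Win$ for some agent $i$.

\medskip
Now let $e=(B\at C)$ be any attack outside $K^\pm$. Choose distinct $U,X\in Q$ whose components contain
neither $B$ nor $C$. Then $(\{U,X,B,C\},U)$ is a site, which we use in the last two steps.

\emph{Step 3: if $i\notin S$, then $S\notin\Win_e$.} Let $N\setminus S$ support $U\at X$, let everybody
support $X\at B$, and let $S$ support $e$. Then $C$ is in for every agent. By Steps 1 and 2, $U\at X$ is
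accepted. If $e$ were accepted as well, the local outcome would be the path $U\at X\at B\at C$, in which
$C$ is out.

\emph{Step 4: if $i\in S$, then $S\in\Win_e$.} Let $S$ support $e$, let $N\setminus S$ support $U\at C$,
and let everybody support $C\at X$. Then $X$ is in for every agent. Step~3 applies to $U\at C$, which
lies outside $K^\pm$, and shows that it is rejected. If $e$ were rejected as well, $X$ would be out in
the local outcome.

Thus $\Win_e=\{S\mid i\in S\}$ for all $e\notin K^\pm$, and we let $d$ select $i$.
\end{proof}

\begin{lemma}\label{lem:follow}
Let $K$ and $d$ be as in Lemma~\ref{lem:dictator}, let $\pG$ be a profile, and let $e$ be an attack. Let
$D$ be a set of at most $m-4$ attacks with $e\notin D^\pm$ and $K\setminus\{e,e^{-1}\}\subseteq D$.
Suppose that all profiles that agree with $\pG$ on $D\cup\{e,e^{-1}\}$ lead to the same decision on $e$.
Then $F$ follows $d(\pG)$ on $e$ in $\pG$.
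\end{lemma}

\begin{proof}
Write $e=(B\at C)$ and $i=d(\pG)$. Choose roots $U,X$ of two acyclic components of $D$ that contain
neither $B$ nor $C$. Then $(\{U,X,B,C\},U)$ is a site for $D$. All attacks among these four arguments,
except possibly $e$ and $e^{-1}$, lie outside $K^\pm$.

We use scenarios $\pH$ of the following form. The attacks $e$ and $e^{-1}$ have the same supporters as in
$\pG$. All agents other than $i$ support $U\at B$. Agent $i$ alone supports the attacks in a set $L$,
which will be $\{C\at X\}$, $\{B\at X,\;X\at C\}$, or $\emptyset$.

The planted profile agrees with $\pG$ on $D\cup\{e,e^{-1}\}$, which contains $K$. So it has the same
selected agent and the same decision on $e$. By Lemma~\ref{lem:dictator}, the attacks in $L$ are accepted
and $U\at B$ is rejected. The local outcome therefore consists of $L$, of $e$ if $e\in F(\pG)$, and
possibly of $e^{-1}$. For $j\neq i$, the only complete extension of $H_j$ is $\{U,X,C\}$, and it is
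stable. So $X$ and $C$ are safe for all agents other than $i$.

Suppose that $F$ does not follow $i$ on $e$. There are three cases, and each contradicts
Lemma~\ref{lem:plant}.

\emph{Case 1: $e\in\underline{G_i}$ and $e\notin F(\pG)$.} Take $L=\{C\at X\}$. If $e^{-1}\notin G_i$,
then $H_i$ is the path $B\at C\at X$. If $e^{-1}\in G_i$, then $P$ is credulous, and $\{U,B,X\}$ is stable
in $H_i$. Either way, $X$ is safe in $H_i$. But the local outcome is acyclic, and in it the unattacked
argument $C$ attacks $X$. So $X$ is excluded.

\emph{Case 2: $e\in F(\pG)$, $e\notin\overline{G_i}$, and $e^{-1}\notin G_i$.} Take
$L=\{B\at X,\;X\at C\}$. Then $H_i=L$, so $C$ is safe in $H_i$. The local outcome has the stable extension
$\{U,B\}$. In it, a set that defends $C$ against $X$ must contain $B$, which attacks $C$. So $C$ is in no
complete extension, and it is excluded.

\emph{Case 3: $e\in F(\pG)$, $e\notin\overline{G_i}$, and $e^{-1}\in G_i$.} Then $P$ is grounded
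acceptability. Take $L=\emptyset$. Now $H_i=\{C\at B\}$, so $C$ is safe in $H_i$. The local outcome has
the complete extension $\{U,X,B\}$, so $C$ is excluded.
\end{proof}

We can now prove Theorem~\ref{thm:main}. Take $K$ from Lemma~\ref{lem:key} and $d$ from
Lemma~\ref{lem:dictator}. Part~(c) holds because $K=R^\circ(e)\subseteq R(e)$ for $e\notin K^\pm$.

For part~(a), apply Lemma~\ref{lem:follow} with $D=K\setminus\{e,e^{-1}\}$. Its last hypothesis holds
because $e^{-1}$ has no supporter and $R^\circ(e)\subseteq K$. As $d(\pG)$ does not support $e^{-1}$,
following her on $e$ means coinciding with her on $e$.

For part~(b), apply Lemma~\ref{lem:follow} with $D=(K\cup R(e))\setminus\{e,e^{-1}\}$. Only the size of
$D$ needs checking. If $e\notin K^\pm$, then $|D|\leq k$ by part~(c). If $e\in K^\pm$, then
$|D|\leq2k-1$, which is at most $m-4$ when $m\geq2k+3$.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:neutral}}

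A contingent dictatorship always returns one of the reported relations. So it is unanimous, grounded, and
neutral, and it preserves $P$. Only members of its key can be relevant to an attack, so it is
$k$-dependent if the key has at most $k$ members.

Conversely, let $F$ have all these properties. We claim that $R(f)\subseteq R(g)$ whenever
$g\notin R(f)$. We may assume $g\neq f$. Take two profiles witnessing that $x\in R(f)$, and in both give
$g$ the supporters of $f$. The decisions on $f$ do not change, and by neutrality the decisions on $g$ are
the same as those on $f$. So $x\in R(g)$.

Let $K=R(f)$ be maximal under inclusion. By the claim, $R(g)=K$ for all $g\notin K$. Since
$|K|\leq k\leq m-4$, Lemma~\ref{lem:dictator} provides a selector $d$ with key $K$. We show that $F(\pG)$
and $G_{d(\pG)}$ coincide on every attack $e$.

If $e\notin K^\pm$, removing all support for $e^{-1}$ changes neither the selected agent nor the decision
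on $e$. So Lemma~\ref{lem:dictator} applies.

If $e\in K^\pm$, choose an attack $g\notin K^\pm\cup R(e)$, which exists as $m(m-1)>3k$. Give $g$ the
supporters of $e$. Again this changes neither the selected agent nor the decision on $e$. By the previous
case, $g$ is now accepted exactly when $d(\pG)$ supports $e$. By neutrality, the same holds
for~$e$.\hfill$\Box$

\subsection*{Proof of Lemma~\ref{lem:random}}

The hypothesis implies $m-1\geq100\ln m$, so $m\geq70$. Form a random set $T\subseteq\Arg$ by including
each argument independently with probability $1/10$. Then let each $B\in T$ independently choose a
uniformly random $A\in\Arg\setminus T$, and let $M$ consist of the resulting attacks $A\at B$. (If
$T=\Arg$, let $M=\emptyset$.) The conditions on sources and targets hold by construction. By Markov's
inequality, $|M|>m/9$ has probability at most $9/10$.

Fix an attack $f$. Let $Y=|M\cap I(f)|$, and let $X$ count the attacks in $I(f)$ with source outside $T$
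and target in $T$. Given $T$, the variable $Y$ is a sum of independent indicators whose means add up to
at least $X/m$. Hence
\[
\Ex[2^{-Y}\mid T]\leq\exp(-X/(2m)).
\]

Number the arguments $0,\ldots,m-1$. Divide the attacks $a\at b$ into $2m$ classes, according to the
value of $a+b$ modulo $m$ and to whether $a<b$. Different attacks in one class have no endpoint in
common. So the contribution $X_c$ of class $c$ to $X$ is a sum of independent indicators, one for each
member of $I(f)$ in the class and each with mean $0.09$. By H\"older's inequality,
\[
\Ex[2^{-Y}]\;\leq\;\prod_{c=1}^{2m}\bigl(\Ex[\exp(-X_c)]\bigr)^{1/(2m)}
\;=\;\bigl(1-0.09\,(1-\exp(-1))\bigr)^{|I(f)|/(2m)}\;\leq\;m^{-2.8},
\]
where we used $0.09\,(1-\exp(-1))>0.056$ and $|I(f)|/(2m)\geq50\ln m$. Therefore
$\Pr[Y\leq1]\leq2\,\Ex[2^{-Y}]\leq2m^{-2.8}$.

There are fewer than $m^2$ attacks $f$, so the probability that $|M\cap I(f)|\leq1$ for some $f$ is at
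most $2m^{-0.8}<1/10$. With positive probability, $M$ thus meets all the requirements.\hfill$\Box$

\end{document}
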